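# Riskiness of Degenerate Equilibria: A Square-Root Law of Inertia for Quartic Forms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Riskiness index, local saddle index, degenerate critical point, quartic form, slice rank, Dvoretzky type theorem.

**Abstract**

The riskiness index of a min-equilibrium solution counts the directions in which an uncontrollable variable raises the objective. At a nondegenerate solution, a subspace of increasing directions and a subspace of decreasing directions fill the space. We determine how much of this splitting survives when the expansion of the objective on the kernel of its Hessian starts at order four. We prove that a real quartic form which vanishes on no subspace of codimension less than $s$ is positive or negative definite on a subspace of dimension at least $c\sqrt s$, with $c>0$ absolute. Hence every real quartic form in $n$ variables is semidefinite on a subspace of dimension at least $c\sqrt n$. Both bounds are sharp up to the constant: the forms in a nonempty open set change sign on every subspace of dimension greater than $C\sqrt n$.

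## 1 Introduction

Variational models with a cubic nonlinearity lead to functionals such as
$$G(y)=\frac12\int_\Omega(\mu y^2-|\nabla y|^2)+\frac14\int_\Omega a\,y^4,\qquad y\in H^1_0(\Omega),$$
where $\Omega\subset\mathbb R^3$ is a bounded domain and $a$ is a bounded function. If $\mu$ is a Dirichlet eigenvalue of multiplicity $n$, the equilibrium $y=0$ is degenerate. Its response to a perturbation in the eigenspace is governed by a quartic form in $n$ variables, which may take both signs.

Zhou [12] studies the minimization of an objective $J(x,y)$ in which $x$ is controllable and $y$ is subject to small uncontrollable perturbations. A *min-equilibrium solution* is a critical point $(x^*,y^*)$ of $J$ that is minimizing in $x$. Its *riskiness* is the local saddle index of $J(x^*,\cdot)$ at $y^*$, the largest dimension of a subspace of increasing directions. This index is meant to replace the Morse index at degenerate points. As [12] notes, it lacks a characterization, and the analysis there assumes a splitting

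(1.1) $\quad Y=Y^I\oplus Y^D$, with $Y^I$ made of increasing directions and $Y^D$ of decreasing directions.

At a nondegenerate point, (1.1) is Sylvester's law of inertia. At a degenerate point two questions arise.

(a) Must the kernel of the Hessian contain a large subspace that is entirely risky or entirely safe?

(b) How badly can (1.1) fail?

We answer both, up to constants, for a $C^4$ objective whose Hessian in $y$ is Fredholm with finite Morse index and whose cubic term vanishes on the kernel. The last condition holds for every even functional. Let $n$ be the dimension of the kernel, and let $s$ be the least codimension of a subspace of the kernel on which the quartic term vanishes. Then a subspace as in (a) exists in dimension at least $c\sqrt s$. On the other hand, for an open set of quartic terms one has $s\ge n-C\sqrt n$, and any increasing and decreasing subspaces together miss at least $n-C\sqrt n$ dimensions.

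The closest earlier result is due to Dol'nikov and Karasev [4], who proved a conjecture of Gromov and Milman. A form of even degree in sufficiently many variables is proportional to a power of the Euclidean norm on some $k$-dimensional subspace. Their proof gives no explicit number of variables, and the factor of proportionality may be zero. Moreover, a general quartic cannot restrict to plus or minus the square of a quadratic form unless
$$k(n-k)\ge\binom{k+3}{4}-\binom{k+1}{2},$$
which forces $k\le Cn^{1/3}$. So no quantitative version of their theorem can reach $\sqrt n$.

The order $\sqrt n$ is known for nearly Euclidean subspaces of $n$-dimensional subspaces of $L_4$, by Figiel, Lindenstrauss and Milman [5]. That is the case of sums of fourth powers with *positive* weights, and Theorem 2.1 extends it to weights of arbitrary sign. The recent polynomial bound of Klartag and Moshe [7] in Dvoretzky's theorem concerns convex bodies, whereas we assume neither convexity nor a sign. Reznick's laws of inertia [11] concern a different invariant, the signs in a representation as a sum of powers.

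Section 2 states the results and applies them to riskiness. Section 3 chooses coordinates and gives moment estimates. The definite subspace is constructed in Section 4, and sharpness is proved in Section 5. Section 6 discusses the hypotheses and what remains open.

## 2 Riskiness Analysis at a Degenerate Solution

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

DEFINITION 2.1. *Let $f$ be a real form of even degree on $\mathbb R^n$. Denote by $i_\pm(f)$ the largest dimension of a subspace on which $\pm f$ is positive definite, and by $j_\pm(f)$ the largest dimension of a subspace on which $\pm f\ge0$. The* slice rank *$s(f)$ is the least codimension of a real subspace on which $f$ vanishes identically.*

A definite subspace meets a null subspace only at $0$, so $\max(i_+,i_-)\le s$. Equality holds for every quadratic form, and for $x_1^4+\dots+x_s^4$. Our main result is a converse for all quartics.

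THEOREM 2.1. *Let $f\ne0$ be a real quartic form on $\mathbb R^n$. There are an integer $k\ge c\sqrt{s(f)}$, a linear map $L:\mathbb R^k\to\mathbb R^n$ and a choice of sign such that*
$$|t|^4\le\pm f(Lt)\le C|t|^4,\qquad t\in\mathbb R^k.\tag{2.1}$$
*In particular,*
$$c\sqrt{s(f)}\le\max(i_+,i_-)\le s(f),\qquad \max(j_+,j_-)\ge c\sqrt n.$$

The map in (2.1) is necessarily injective. The last inequality follows from the first if $s(f)\ge n/2$. Otherwise $f$ vanishes on a subspace of dimension at least $n/2$.

THEOREM 2.2. *Let $d\ge4$ be even and let $f(x)=\langle W,x^{\otimes d}\rangle$, where $W\in(\mathbb R^n)^{\otimes d}$ has independent standard Gaussian entries. There is $C_d$, depending only on $d$, such that with probability at least $1-e^{-n}$,*
$$\max(j_+,j_-)\le C_d\,n^{2/d}.$$
*The forms satisfying this inequality make up an open set.*

We now return to optimization. Let $Y$ be a Hilbert space, let $(x^*,y^*)$ be a min-equilibrium solution, and put $G(y)=J(x^*,y^*+y)$. We assume the following.

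**(H)** $G$ is $C^4$ near $0$, and $G''(0)$ is Fredholm, with negative, null and positive subspaces $Y^-,Y^0,Y^+$. The Morse index $\mathrm{MI}=\dim Y^+$ is finite. The cubic form $G'''(0)$ vanishes on $Y^0$.

Put $n=\dim Y^0$, and let $f(y)=G^{(4)}(0)(y,y,y,y)/24$ for $y\in Y^0$.

DEFINITION 2.2. *A vector $y$ is* increasing *if $G(ty)>G(0)$ for all small $t\neq0$, and* decreasing *if the reverse strict inequality holds. A subspace is increasing, or decreasing, if all its nonzero vectors are. Following [12, Section 3], $\mathrm{LSI}$ is the largest dimension of an increasing subspace. Let $\mathrm{LSI}^*$ be the least codimension of a closed decreasing subspace.*

Clearly $\mathrm{LSI}\le\mathrm{LSI}^*$, with equality exactly when a splitting (1.1) into closed subspaces exists.

LEMMA 2.1. *Under* (H),
$$\mathrm{MI}+i_+\le\mathrm{LSI}\le\mathrm{MI}+j_+,\qquad \mathrm{MI}+n-j_-\le\mathrm{LSI}^*\le\mathrm{MI}+n-i_-.$$

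*Proof.* For $y\in Y^0$ we have $G(ty)-G(0)=t^4f(y)+o(t^4)$. Thus if $\pm f$ is positive definite on $E_\pm\subset Y^0$, then $Y^+\oplus E_+$ is increasing and $Y^-\oplus E_-$ is decreasing. This gives the two bounds involving $i_\pm$.

If $E$ is increasing, then $G''(0)\ge0$ on $E$ and $f\ge0$ on $E\cap Y^0$. The orthogonal projection $E\to Y^+$ therefore has kernel $E\cap Y^0$, so $\dim E\le\mathrm{MI}+j_+$. If $E$ is decreasing, then $E\cap(Y^+\oplus Y^0)=E\cap Y^0$, and $f\le0$ on this subspace. So $\operatorname{codim}E\ge\mathrm{MI}+n-j_-$. ▮

THEOREM 2.3. *Assume* (H).

(i) *$Y^0$ contains an increasing or a decreasing subspace of dimension at least $c\sqrt{s(f)}$, and*
$$\mathrm{LSI}^*-\mathrm{LSI}\le n-c\sqrt{s(f)}.$$

(ii) *For each $n\ge1$ there is a nonempty open set of quartic forms on $\mathbb R^n$ such that, whenever $f$ lies in it,*
$$s(f)\ge n-C\sqrt n,\qquad \mathrm{LSI}^*-\mathrm{LSI}\ge n-C\sqrt n.$$

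*Proof.* Combine Lemma 2.1 with Theorems 2.1 and 2.2, noting that $n-s(f)\le j_+$. ▮

Every quartic form occurs here, at the solution $(0,0)$ of $J(x,y)=|x|^2+f(y)$. Formula (3.1) of [12] allows an increasing ray to be corrected by a term $o(t)$. This does not restore the splitting for these examples when $n$ is large, because $f(ty+o(t))>0$ still forces $f(y)\ge0$.

## 3 A Normal Position and Moment Estimates

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for an operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Symmetric matrices are ordered by positive semidefiniteness. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$.

Let $T$ be the symmetric tensor with $f(x)=T(x,x,x,x)$. It defines a self-adjoint operator $\mathcal T$ on symmetric matrices by
$$(\mathcal TB)_{ij}=\sum_{k,l}T_{ijkl}B_{kl}.$$
Let $B_j$ be an orthonormal eigenbasis of $\mathcal T$, with eigenvalues $\lambda_j$. Then $T=\sum\lambda_jB_j\otimes B_j$, and
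$$R:=\Big(\sum_{a,b,e}T_{iabe}T_{kabe}\Big)_{i,k}=\sum_j\lambda_j^2B_j^2,\qquad\operatorname{tr}R=|T|^2.$$
For $f\neq0$ and an even integer $\nu\ge2$, put
$$\Lambda=\Big(\sum_j\lambda_j^\nu\Big)^{1/\nu}\ge\|\mathcal T\|,\qquad w_j=(\lambda_j/\Lambda)^\nu.$$

### 3.1 The choice of coordinates

The first lemma is a variant of the minimization of Kempf and Ness [6]. For $K=0$ it is a real symmetric version of Derksen's comparison of slice rank with $G$-stable rank [3].

LEMMA 3.1. *Let $s=s(f)\ge1$ and $K\ge0$. After an invertible linear change of variables,*
$$R+K\Lambda^2\sum_jw_jB_j^2\le\frac2s\,(|T|^2+K\Lambda^2)\,I.$$

*Proof.* Write $\mathcal N(T)^2=|T|^2+K\Lambda^2$, and let $T_L$ be the tensor of $f\circ L$. Over invertible $L$ with $\|L\|\le1$, minimize
$$\Psi(L)=\log\mathcal N(T_L)-\frac8s\log|\det L|.$$
By compactness, the restrictions of $T$ to subspaces of codimension $s-1$ have norm at least some $\delta>0$. Let $\sigma_1\le\dots\le\sigma_n\le1$ be the singular values of $L$. Keeping only the singular directions $s,\dots,n$ gives
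$$|T_L|\ge\delta\sigma_s^4\ge\delta|\det L|^{4/s}.$$
Hence $\Psi(L)\ge\log\delta-\frac4s\log|\det L|$, and the minimum is attained at some $L_0$.

Replace $T$ by $T_{L_0}$. For $P\ge0$ and $\tau\ge0$, the map $L_0e^{-\tau P}$ is admissible. It changes $\mathcal T$ to $\mathcal E_\tau\mathcal T\mathcal E_\tau$, where $\mathcal E_\tau B=e^{-\tau P}Be^{-\tau P}$. At $\tau=0$,
$$\frac d{d\tau}\operatorname{tr}(\mathcal E_\tau\mathcal T\mathcal E_\tau)^\nu=-4\nu\sum_j\lambda_j^\nu\operatorname{tr}(PB_j^2).$$
Using this also with $\nu=2$, we get from minimality
$$0\le-\frac4{\mathcal N^2}\operatorname{tr}\Big[P\Big(R+K\Lambda^2\sum_jw_jB_j^2\Big)\Big]+\frac8s\operatorname{tr}P.$$
Since $P\ge0$ is arbitrary, the lemma follows. ▮

Next we reduce the number of variables to the order of the slice rank. Related results on coordinate restrictions appear in [2].

LEMMA 3.2. *If $s=s(f)\ge1$, there is a linear map $L:\mathbb R^{4s}\to\mathbb R^n$ with $s(f\circ L)\ge cs$.*

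*Proof.* By Lemma 3.1 with $K=0$, we may assume $|T|=1$ and $\operatorname{tr}R^2\le2/s$. Let $L$ have independent standard Gaussian columns $g^i_a$, where $1\le i\le4$ and $1\le a\le s$. Put
$$S_{a_1a_2a_3a_4}=T(g^1_{a_1},g^2_{a_2},g^3_{a_3},g^4_{a_4}).$$
Each entry has second moment $1$. Its fourth moment is at most $81$, by four applications of $\mathbb E|Mg|^4\le3|M|^4$.

Let $R_i$ be the $s\times s$ matrix obtained by contracting $S$ with itself in all places except the $i$th. With $\beta,\beta'$ running over triples of indices,
$$\operatorname{tr}R_1^2=\sum_{a,a',\beta,\beta'}S_{a\beta}S_{a'\beta}S_{a\beta'}S_{a'\beta'}.$$
If $a\ne a'$ and $\beta,\beta'$ differ in all three places, the term has mean $\mathbb E\langle Rg^1_a,g^1_{a'}\rangle^2=\operatorname{tr}R^2$. There are at most $4s^7$ other terms, each with mean at most $81$. Thus $\mathbb E\operatorname{tr}R_1^2\le326s^7$, and the same holds for every $R_i$.

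Let $h$ be the maximum of $s(f\circ L)$ over all $L$. For each outcome, $f\circ L$ vanishes on a subspace of codimension at most $h$. Intersect it with the four coordinate blocks to get subspaces $E_i\subset\mathbb R^s$ of codimension at most $h$. By polarization, $S$ vanishes on $E_1\times\dots\times E_4$. If $P_i$ is the projection onto $E_i^\perp$, then
$$|S|^2\le\sum_i\operatorname{tr}(P_iR_i)\le\sqrt h\sum_i(\operatorname{tr}R_i^2)^{1/2}.$$
Taking expectations gives $s^4\le4\sqrt{326h}\,s^{7/2}$, so $h\ge cs$. ▮

By Lemma 3.2, it suffices to prove (2.1) with $k\ge c\sqrt n$ when $s(f)\ge cn$. Put $m=\sqrt n$, and choose $\nu$ so large that $(n^2)^{1/\nu}\le2$. Hölder's inequality then gives $\sum w_j|\lambda_j|\ge\Lambda/2$. Apply Lemma 3.1 with $K=m^3$ and rescale. *From now until the end of Section 4* we may therefore assume
$$|T|^2+m^3\Lambda^2=m^2,\qquad R+m^3\Lambda^2\sum_jw_jB_j^2\le CI,\qquad\sum_jw_j|\lambda_j|\ge\frac\Lambda2.\tag{3.1}$$
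In particular $|T|\le m$ and $\|\mathcal T\|\le m^{-1/2}$. If $0\le A\le I$, then $|A|\le m$, so
$$|\mathcal TA|\le m^{1/2},\qquad|\langle\mathcal TA,A\rangle|\le m^{3/2},\qquad|\operatorname{tr}\mathcal TA|\le m^{3/2}.\tag{3.2}$$

### 3.2 Moment estimates

For a tensor $S$ of order $e$ and a partition $\mathcal J$ of $\{1,\dots,e\}$, let $\|S\|_{\mathcal J}$ be the supremum of the pairing of $S$ with a product of unit tensors, one for each block of $\mathcal J$. We use Latała's inequality [8] in the form given by Adamczak and Wolff [1, Theorem 1.3]. For a polynomial $F$ of degree at most four and $p\ge2$,
$$\|F(g)-\mathbb EF(g)\|_p\le C\sum_{e=1}^4\sum_{\mathcal J}p^{\#\mathcal J/2}\,\|\mathbb EF^{(e)}(g)\|_{\mathcal J}.\tag{3.3}$$
In particular, for a symmetric matrix $D$,
$$\|\langle Dg,g\rangle-\operatorname{tr}D\|_p\le Cp|D|.\tag{3.4}$$
We also use the Gaussian inequality $\|F(g)-\mathbb EF(g)\|_p\le C\sqrt p\,\|\,|\nabla F(g)|\,\|_p$ for locally Lipschitz $F$ and $p\geq2$ (see [1, Section 3]).

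For $A\ge0$, define the Wick polynomial
$$f_A(x)=f(x)-6\langle(\mathcal TA)x,x\rangle+3\langle\mathcal TA,A\rangle.$$
Direct expansion shows that for $0\le A\le I$,
$$f_A(x)=\mathbb Ef_I\big(x+(I-A)^{1/2}g\big).\tag{3.5}$$

LEMMA 3.3. *Let $2\le p\le m$.*

(a) *If $0\le A\le I$, then $\|f_A(A^{1/2}g)\|_p\le C\sqrt p\,m$.*

(b) *Let $u$ be a standard Gaussian vector and let $0\le A\le I$ be a random matrix, which may depend on $u$. If $g$ is independent of $(u,A)$, then $\|f_A(u+A^{1/2}g)\|_p\le Cm^{3/2}$.*

(c) *The matrix $Z=\mathcal T(gg^\top-I)$ satisfies*
$$\mathbb EZ=0,\qquad\mathbb EZ^2=2R,\qquad\|\,|Z|\,\|_p\le Cm,\qquad\mathbb E\operatorname{tr}Z^4\le Cm^2.$$

*Proof.* (a) By (3.5) and Jensen's inequality, it suffices to take $A=I$. The derivatives of $f_I$ of orders $0,\dots,3$ have Gaussian mean zero, and the fourth derivative is $24T$. The one-block partition gives the norm $|T|\le m$. A partition with blocks of sizes one and three gives $\|R\|^{1/2}\le C$. Every other partition refines a partition into two pairs, so its norm is at most $\|\mathcal T\|$. By (3.3),
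$$\|f_I(g)\|_p\le C(\sqrt p\,m+p+p^2m^{-1/2})\le C\sqrt p\,m.$$

(b) Apply (3.5) and Jensen's inequality conditionally on $(u,A)$. This bounds the norm by $\|f_I(\sqrt2g)\|_p$. Now use (a), (3.2), (3.4) and the identity
$$f_I(\sqrt2g)=4f_I(g)+12\langle(\mathcal TI)g,g\rangle-9\langle\mathcal TI,I\rangle.$$

(c) The variables $\langle B_j,gg^\top-I\rangle$ are centered and uncorrelated, with variance $2$. This gives the first two assertions, and $\mathbb E|Z|^2=2|T|^2\le2m^2$. The gradient of $|Z|$ with respect to $g$ has norm at most $2m^{-1/2}|g|$. Since $\|\,|g|\,\|_p\le Cm$, the third assertion follows.

By Wick's formula, $\mathbb E\operatorname{tr}Z^4$ is a sum of $60$ complete contractions of four copies of $T$, in which no copy is contracted with itself. Cyclically consecutive copies share an index because of the trace. Hence the first two copies share one, two or three indices. Contracting these indices gives a tensor of squared norm $\operatorname{tr}R^2$, $\operatorname{tr}\mathcal T^4$ or $\operatorname{tr}R^2$, respectively. The same holds for the last two copies. Both traces are at most $Cm^2$, so Cauchy–Schwarz bounds every term by $Cm^2$. ▮

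We record two standard facts.

LEMMA 3.4. (a) *Let $\Phi$ be a random form of degree two or four on $\mathbb R^r$, $r\ge2$. If $\|\Phi(t)\|_r\le b$ for every unit vector $t$, then $\big\|\sup_{|t|=1}|\Phi(t)|\big\|_r\le Cb$.*

(b) *If $S=\sum Z_a$ is a sum of independent centered random symmetric matrices, then*
$$\mathbb E\operatorname{tr}S^4\le\sum_a\mathbb E\operatorname{tr}Z_a^4+3\operatorname{tr}\big[(\mathbb ES^2)^2\big].$$

*Proof.* (a) By polarization, the Lipschitz constant of $\Phi$ on the unit ball is at most $C\sup_{|t|=1}|\Phi|$. So the supremum is at most twice the maximum over a fixed net of at most $C^r$ points. Bound the $r$th power of this maximum by the sum over the net.

(b) Expand the trace. Terms in which an index occurs exactly once have mean zero. For the remaining terms use $\operatorname{tr}(Z_aZ_bZ_aZ_b)\le\operatorname{tr}(Z_a^2Z_b^2)$. ▮

## 4 Construction of a Definite Subspace

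We now prove Theorem 2.1. Put $r=\lfloor\varepsilon m\rfloor$, where $\varepsilon\in(0,1/2]$ is an absolute constant to be chosen last. The constants $c,C$ in the estimates do not depend on $\varepsilon$. If $r<2$, then $m<2/\varepsilon$, and any line on which $f\ne0$ suffices. So assume $r\ge2$.

By (3.1), either $m^3\Lambda^2\ge m^2/2$ or $|T|^2\ge m^2/2$.

### 4.1 The case $m^3\Lambda^2\ge m^2/2$

We first find a covariance under which $f$ has a large Gaussian mean. The truncation used here is the one in Pisier's proof of the noncommutative Grothendieck inequality [10].

By (3.1), there is a set $\mathcal I$ of indices, with all $\lambda_j$ for $j\in\mathcal I$ of the same sign, such that $\sum_{\mathcal I}w_j|\lambda_j|\ge\Lambda/4$. With independent random signs $\eta_j$, put
$$B=m\sum_{j\in\mathcal I}\eta_j\sqrt{w_j}\,B_j,$$
and write $\mathfrak q(B)=\langle\mathcal TB,B\rangle$. For every choice of signs,
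$$|B|\le m,\qquad|\mathfrak q(B)|\ge m^2\Lambda/4\ge m^{3/2}/6.$$
Also $\mathbb EB^2\le CI$, by (3.1) and the case assumption. Lemma 3.4(b) gives $\mathbb E\operatorname{tr}B^4\le Cm^2$. Fix signs for which $\operatorname{tr}B^4\le Cm^2$.

Let $B'$ be obtained from $B$ by replacing the eigenvalues of modulus greater than $\theta$ by zero. Then $|B-B'|\le Cm/\theta$, and
$$|\mathfrak q(B)-\mathfrak q(B')|\le2m\,\|\mathcal T\|\,|B-B'|\le Cm^{3/2}/\theta.$$
Fix an absolute $\theta$ so that $|\mathfrak q(B')|\ge m^{3/2}/12$. The positive and negative parts $B_\pm$ of $B'$ satisfy
$$\mathfrak q(B')=2\mathfrak q(B_+)+2\mathfrak q(B_-)-\mathfrak q(B_++B_-).$$
Dividing one of the three matrices on the right by $\theta$, we obtain $0\le A\le I$ such that $\alpha=\mathfrak q(A)$ satisfies $|\alpha|\ge cm^{3/2}$.

Let $V$ be an $n\times r$ standard Gaussian matrix and put $L=A^{1/2}V$. For a unit vector $t$, the vector $x=Lt$ is Gaussian with covariance $A$, and
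$$f(x)-3\alpha=f_A(x)+6\big(\langle(\mathcal TA)x,x\rangle-\alpha\big).$$
By Lemma 3.3(a), (3.2) and (3.4), the $L^r$ norm of this expression is at most
$$C(\sqrt r\,m+rm^{1/2})\le C\sqrt\varepsilon\,m^{3/2}.$$
Apply Lemma 3.4(a) to $f(Lt)-3\alpha|t|^4$. For small $\varepsilon$, some outcome satisfies $|f(Lt)-3\alpha|\le|\alpha|$ on the whole unit sphere. After rescaling $L$, this is (2.1) with $k=r$.

### 4.2 The case $|T|^2\ge m^2/2$

In this case we draw a random frame and then add a second one, whose covariance is adapted to the first.

Let $U$ and $V$ be independent $n\times r$ standard Gaussian matrices, and let $u_1,\dots,u_r$ be the columns of $U$. Let $\phi(z)=\max(-1,\min(1,z))$ and $\psi=(1+\phi)/2$. Define
$$Z_a=\mathcal T(u_au_a^\top-I),\qquad M=r^{-1/2}\sum_{a=1}^rZ_a,\qquad A=\psi(M),$$
$$D=\mathcal TA,\qquad L=U+A^{1/2}V,\qquad Q=L^\top DL.$$
Then $0\le A\le I$, and $A$ depends on $U$ only through $UU^\top$. For a unit vector $t$,
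$$f(Lt)=f_A(Lt)+6\langle Qt,t\rangle-3\langle D,A\rangle.\tag{4.1}$$
Put $\sigma=m^2/\sqrt r$, so that $m^{3/2}\le\sqrt\varepsilon\,\sigma$. We show that the first and last terms of (4.1) are of order at most $m^{3/2}$, while a fixed proportion of the eigenvalues of $Q$ are positive and of order $\sigma$.

**Step 1: the error terms.** On the unit sphere, $t\mapsto f_A(Lt)$ agrees with a quartic form. Lemmas 3.3(b) and 3.4(a), together with (3.2), give
$$\mathbb E\sup_{|t|=1}|f(Lt)-6\langle Qt,t\rangle|\le Cm^{3/2}.\tag{4.2}$$

**Step 2: the trace of $Q$.** We have $\mathbb EM=0$ and $\mathbb E|M|^2=2|T|^2\ge m^2$. Lemmas 3.3(c) and 3.4(b) give $\mathbb E\operatorname{tr}M^4\le Cm^2$. For $\theta\ge1$ and real $z$,
$$z\phi(z)\ge(z^2-z^4/\theta^2)/\theta.$$
Taking $\theta$ to be a large absolute constant, we obtain
$$\mathbb E\langle A,M\rangle=\tfrac12\,\mathbb E\operatorname{tr}\big(M\phi(M)\big)\ge cm^2.$$
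Averaging first over $V$ gives
$$\mathbb E\operatorname{tr}Q=\mathbb E\big[\sqrt r\langle A,M\rangle+r\operatorname{tr}D+r\langle D,A\rangle\big]\ge r(c\sigma-2m^{3/2}).\tag{4.3}$$

**Step 3: the norm of $Q$.** Write $Q=Q_0+Q_1+Q_1^\top+Q_2$, where
$$Q_0=U^\top DU,\qquad Q_1=U^\top DA^{1/2}V,\qquad Q_2=V^\top D'V,\qquad D'=A^{1/2}DA^{1/2}.$$
By rotation invariance, for every unit vector $t$ the variable $\langle Q_0t,t\rangle$ has the same law as
$$\langle Du_1,u_1\rangle=\operatorname{tr}D+\langle Z_1,A\rangle.$$
The matrix $A'=\psi(M-r^{-1/2}Z_1)$ is independent of $u_1$. A scalar $1$-Lipschitz function acts on symmetric matrices as a $1$-Lipschitz map for the Euclidean norm. Hence $|A-A'|\le r^{-1/2}|Z_1|$, and
$$|\langle Z_1,A\rangle|\le|\langle Z_1,A'\rangle|+r^{-1/2}|Z_1|^2.$$
Conditionally on $A'$, (3.2) and (3.4) bound the $L^r$ norm of the first term by $Crm^{1/2}\le C\sigma$. Lemma 3.3(c) with $p=2r\le m$ bounds the $L^r$ norm of the second term by $C\sigma$. By Lemma 3.4(a), $\mathbb E\|Q_0\|^2\le C\sigma^2$, and so $\mathbb E|Q_0|^2\le Cr\sigma^2$.

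For the other terms, average over $V$ and use (3.2) and the standard bound $\mathbb E\|U\|^2\le Cm^2$:
$$\mathbb E|Q_1|^2=r\,\mathbb E|A^{1/2}DU|^2\le rm\,\mathbb E\|U\|^2\le Crm^3,$$
$$\mathbb E|Q_2|^2=\mathbb E\big[r(\operatorname{tr}D')^2+r(r+1)|D'|^2\big]\le Crm^3.$$
Therefore
$$\mathbb E|Q|^2\le Cr\sigma^2.\tag{4.4}$$

**Step 4: the choice of subspace.** Let $\xi$ be an eigenvalue of $Q/\sigma$ with a uniformly random index. For small $\varepsilon$, (4.3) and (4.4) give
$$\mathbb E\xi\ge c_1,\qquad\mathbb E\xi^2\le C_1,$$
with absolute constants $c_1,C_1$. Let $\Delta=[c_1/4,\,4C_1/c_1]$. The values below $\Delta$ and the values above $\Delta$ each contribute at most $c_1/4$ to $\mathbb E\xi$. Hence
$$\mathbb P(\xi\in\Delta)\ge\frac{c_1^2}{8C_1}=:2\kappa.$$
It follows that with probability at least $\kappa$, at least $\kappa r$ eigenvalues of $Q/\sigma$ lie in $\Delta$.

By (4.2) and Markov's inequality, there is such an outcome for which also
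$$\sup_{|t|=1}|f(Lt)-6\langle Qt,t\rangle|\le\frac{C\sqrt\varepsilon\,\sigma}{\kappa}.$$
Choose $\varepsilon$ so that the right side is at most $c_1\sigma/2$. Let $E$ be the span of the eigenvectors with eigenvalues in $\sigma\Delta$. Then $\dim E\ge\kappa r\ge c'\sqrt n$ for an absolute $c'>0$, and
$$c_1\sigma|t|^4\le f(Lt)\le C\sigma|t|^4,\qquad t\in E.$$
Rescaling gives (2.1). This completes the proof of Theorem 2.1. ▮

## 5 Sharpness of the Square-Root Law

We prove Theorem 2.2. In this section constants depend on $d$. Let $\ell$ be a positive integer, and put $k=2\ell$ and $N=\ell^{d/2}$. We show that if $N\ge Cn$, then $f$ takes both signs on every $k$-dimensional subspace, with probability at least $1-e^{-n}$. We may assume $k\le n$.

Let $\mathcal M$ consist of $0$ and all tensors
$$M=\sum_{a=1}^Nz_a^{\otimes d},\qquad z_a\in\{\pm\ell^{-1/2}\}^k,\qquad|M|\le K\sqrt N.$$
This set has at most $2^{kN+1}$ elements.

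LEMMA 5.1. *There is $K$, depending only on $d$, such that a standard Gaussian tensor $W'\in(\mathbb R^k)^{\otimes d}$ satisfies*
$$\mathbb E\max_{M\in\mathcal M}\langle W',M\rangle\ge0.4\,N\sqrt\ell.$$

*Proof.* Split $\mathbb R^k=\mathbb R^\ell\oplus\mathbb R^\ell$. Let $W^0$ be the block of $W'$ whose first $d-1$ indices lie in the first summand and whose last index lies in the second. Choose $u_1,\dots,u_N$ uniformly in $\{\pm\ell^{-1/2}\}^\ell$, independently of each other and of $W'$. Define
$$\gamma_a=W^0(u_a,\dots,u_a,\cdot),\qquad v_a=\ell^{-1/2}\operatorname{sign}\gamma_a,\qquad z_a=(u_a,v_a),\qquad M=\sum_az_a^{\otimes d},$$
where the sign is taken coordinatewise. Each $\gamma_a$ is standard Gaussian in $\mathbb R^\ell$. The other blocks of $W'$ are independent of $u=(u_a)$ and $W^0$, so
$$\mathbb E\big[\langle W',M\rangle\mid u,W^0\big]=\Gamma:=\sum_a\langle\gamma_a,v_a\rangle.$$
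Here $\mathbb E\Gamma=N\sqrt{2\ell/\pi}$ and $\mathbb E\Gamma^2\le N^2\ell$.

Let $a\ne b$ and condition on $u$. Then $\langle v_a,v_b\rangle$ is an average of $\ell$ independent signs, with common mean
$$\frac2\pi\arcsin\big(\langle u_a,u_b\rangle^{d-1}\big).$$
This mean has modulus at most $|\langle u_a,u_b\rangle|$. Hoeffding's inequality, applied to both halves of $z_a$, gives $\mathbb E\langle z_a,z_b\rangle^d\le C\ell^{-d/2}$. Consequently
$$\mathbb E|M|^2\le2^dN+CN^2\ell^{-d/2}\le CN.$$
Choose $K$ so that the event $|M|>K\sqrt N$ has probability at most $1/9$, and replace $M$ by $0$ on that event. The event depends only on $(u,W^0)$. By Cauchy–Schwarz, the expected maximum is therefore at least $(\sqrt{2/\pi}-1/3)N\sqrt\ell$. ▮

*Proof of Theorem 2.2.* For a linear isometry $L:\mathbb R^k\to\mathbb R^n$, put
$$F(L)=\max_{M\in\mathcal M}\langle W,L^{\otimes d}M\rangle.$$
If $F(L)>0$, then $\sum_af(Lz_a)>0$ for some points $z_a$, so $f$ takes a positive value on the range of $L$. For fixed $L$, the function $F(L)$ is $K\sqrt N$-Lipschitz in $W$. Lemma 5.1 and Gaussian concentration give
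$$\mathbb P\big(F(L)\le0.2\,N\sqrt\ell\big)\le e^{-cN\ell}.\tag{5.1}$$

To pass to all $L$, let
$$H=\max_{M\in\mathcal M}\ \sup_{\|L_1\|,\dots,\|L_d\|\le1}\big|\langle W,(L_1\otimes\dots\otimes L_d)M\rangle\big|.$$
The unit ball of $n\times k$ matrices has a $1/(2d)$-net in operator norm with at most $(4d+1)^{nk}$ elements. By multilinearity, $H$ is at most twice the maximum with all $L_i$ in this net. When $n\le N$, that is a maximum of the moduli of at most $e^{CN\ell}$ centered Gaussian variables, each of variance at most $K^2N$. Thus $H\le C_2N\sqrt\ell$, except with probability at most $e^{-N\ell}$.

We have $|F(L)-F(L')|\le dH\|L-L'\|$. Take a $1/(10dC_2)$-net in the set of isometries, with at most $e^{Cn\ell}$ elements, and apply (5.1) to each of them. Then $F(L)>0$ for every isometry $L$, except with probability at most
$$e^{-N\ell}+e^{Cn\ell-cN\ell}.$$
If $N\ge C_3n$ with $C_3$ large, this is at most $e^{-n}/2$. Apply the same argument to $-f$, and take $\ell=\lceil(C_3n)^{2/d}\rceil$.

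Finally, the forms that are semidefinite on some subspace of a given dimension make up a closed set, because the Grassmannian is compact. This proves openness. ▮

## 6 Some Related Issues

**Nearly Euclidean subspaces.** By (2.1), the function $\pm f\circ L$ is $C$-Lipschitz on the unit sphere. Milman's concentration theorem [9, Chapter 2] states that a $1$-Lipschitz function on $S^{k-1}$ oscillates by at most $\delta$ on the sphere of some subspace of dimension at least $c(\delta)k$. So for each $\delta>0$, the constant $C$ in (2.1) can be replaced by $1+\delta$, with $k\ge c(\delta)\sqrt{s(f)}$.

**A nonzero cubic term.** By [4, Theorem 4], a cubic form on $\mathbb R^k$ vanishes on an $h$-dimensional subspace whenever $k\ge h+\binom{h+2}3$. Apply this to $G'''(0)$ inside the subspace given by Theorem 2.1. Even without the last condition in (H), the kernel then contains an increasing or a decreasing subspace of dimension at least $\lfloor c\,s(f)^{1/6}\rfloor$. We do not claim that this exponent is sharp.

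**Higher degree.** The bound on $\max(i_+,i_-)$ by slice rank has no analogue for sextics. Let $f=(x_1^3+\dots+x_n^3)^2$. An odd form has a nonzero root in every plane, so $i_\pm(f)\le1$. On the other hand $s(f)\ge n/2$. Indeed, if the cubic vanishes on $E$, the coordinatewise squares of a reduced echelon basis of $E$ are linearly independent and orthogonal to $E$. For semidefinite subspaces in even degree $d\ge6$, Theorem 2.2 gives the upper bound $C_dn^{2/d}$. We have not proved a matching lower bound.

**Solutions of small riskiness.** Under (H), Theorem 2.3 shows that a solution with $\mathrm{LSI}-\mathrm{MI}<c\sqrt{s(f)}$ is safe on a subspace of the kernel of dimension at least $c\sqrt{s(f)}$. It remains open whether the safe dimension must be larger when the riskiness is much smaller, as it would be if every real quartic satisfied $(i_++1)(i_-+1)\ge c\,s(f)$.
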